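# The optimal rate of Krasnoselskii-type algorithms for zeros of strongly monotone Lipschitz maps in $\ell_p^d$

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $E=\ell_p^d$, $1<p<\infty$, $p\neq2$, and let $A:E\to E^*$ be strongly monotone and Lipschitz, with zero $x^*$. We study the sequence $x_{n+1}=J^{-1}(Jx_n-\lambda_nAx_n)$ with freely chosen steps. For each $x^*$ with at least two zero and at least two nonzero coordinates, we construct $A$ such that, from almost every initial point, every real sequence of steps leaves an error of at least $e^{-M\sqrt n}$ for infinitely many $n$. This is sharp: suitable steps always give an error $O(e^{-c\sqrt n})$, and give geometric convergence for all other $x^*$. For $p>2$, the example diverges for every nonzero constant step, which answers a question of Chidume, Bello and Usman in the negative.

**Keywords:** Strongly monotone, Duality map, Mirror descent, Rate of convergence, Lower bound

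## Background

Let $E$ be a smooth, strictly convex and reflexive real Banach space, with normalized duality map $J$. A map $A:E\to E^*$ is *strongly monotone and Lipschitz* if there are $k,L>0$ such that

$$\langle Ax-Ay,x-y\rangle\ge k\|x-y\|^2,\qquad \|Ax-Ay\|\le L\|x-y\|\qquad\forall\,x,y\in E.\tag{1.1}$$

Such a map has exactly one zero $x^*$. To approximate it, one may use

$$x_{n+1}=J^{-1}(Jx_n-\lambda_nAx_n),\qquad n\ge0.\tag{1.2}$$

This is a case of the mirror descent method of Nemirovski and Yudin (1983). It is said to be of *Krasnoselskii type* when $\lambda_n$ is constant. Chidume, Bello and Usman obtained the following result.

**Theorem CBU** (Chidume et al. 2015, Theorem 4.1) *If $E=L_p$, $1<p\le2$, and $A$ satisfies (1.1), then (1.2) converges strongly to $x^*$ for every $x_0$ and every sufficiently small positive constant step.*

They motivate the constant step by the geometric speed of Krasnoselskii sequences, although they prove no rate. They also ask whether their theorem holds for $p>2$. An affirmative answer, in 2-uniformly smooth and $p$-uniformly convex spaces, was stated by Djitte et al. (2020). The scope of these questions is fixed by the next theorem.

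**Theorem 1.1** (Borchard and Wachsmuth 2025, Theorem 2.6) *A Banach space that carries a map satisfying (1.1) is isomorphic to a Hilbert space.*

Thus, for $p\ne2$, the only $L_p$ spaces in which (1.1) can hold are, up to isometry, the finite-dimensional spaces $\ell_p^d$.

We recall the closest results on rates. Azizian et al. (2024) proved power rates for constant-step Bregman methods with strongly convex kernels, with examples showing that these rates are attained. Variable steps can do much better. Davis et al. (2024) interlace many short steps with one long step, and show that gradient descent reaches accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ steps near a minimizer with fourth-order growth. That is an upper bound, for gradients and the Euclidean norm. The interlacing idea occurs earlier for stiff differential equations (Gear and Kevrekidis 2003; Eriksson et al. 2003), and we borrow it in Theorem 4.1.

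The lower bounds of Ma and Chen (2026) and Tsai et al. (2026) for gradient descent concern predetermined steps, and the hard function may depend on the steps. Our map and initial point are fixed first, so the steps may be chosen with full knowledge of both. The use of a plane rotation to defeat all choices of parameters has a precedent in Chidume and Mutangadura (2001).

In this paper, we find the best rate that a choice of steps can guarantee for (1.2) in $\ell_p^d$, $p\neq 2$, $d\ge4$. Put

$$m(x^*)=\min\big\{\#\{i:x_i^*=0\},\ \#\{i:x_i^*\ne0\}\big\}.$$

If $m(x^*)\ge2$, there is a map with zero $x^*$ for which, from almost every initial point, no steps improve on $e^{-M\sqrt n}$ (Theorem 3.1). The rate $e^{-c\sqrt n}$ can always be attained, and a geometric rate can be attained if $m(x^*)\le1$ (Theorems 4.1 and 5.1). The example also shows that the convergence in Theorem CBU need not be geometric, and that the question for $p>2$ has a negative answer.

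## Preliminaries

Throughout, $1<p<\infty$, $p\ne2$, $q=p/(p-1)$ and $E=\ell_p^d$. We write $\|\cdot\|$ for the norm of $E$, $|\cdot|$ for the Euclidean norm, and $w^{\langle r\rangle}=(|w_i|^r\operatorname{sgn}w_i)_i$. Then $J0=0$ and, away from the origin,

$$Jx=\|x\|_p^{2-p}x^{\langle p-1\rangle},\qquad J^{-1}y=\|y\|_q^{2-q}y^{\langle q-1\rangle}.$$

Let $\mathcal M(k,L)$ be the class of maps satisfying (1.1) for the Euclidean norm. Every strongly monotone Lipschitz map on $E$ lies in such a class. The letters $c,C$ denote positive constants that may change between occurrences, and $X\asymp Y$ means $cY\le X\le CY$.

**Lemma 2.1** *Let $1<r<\infty$, and let $\xi\in\mathbb R^m$ have $\|\xi\|_r=1$ and no zero coordinate. For $0\le\vartheta\le1$, put $Q_\vartheta0=0$ and*

$$Q_\vartheta w=\big(1-\vartheta+\vartheta\|w\|_r^r\big)^{(2-r)/r}w^{\langle r-1\rangle}.$$

*(i) Each $Q_\vartheta$ is strictly monotone, and $Q_\vartheta'(\xi)$ is symmetric and positive definite. For $w$ near $\xi$, we have $|Q_\vartheta w-Q_\vartheta\xi|\asymp|w-\xi|$, uniformly in $\vartheta$.*

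*(ii) There is $\gamma\in(0,1)$ such that, for all $w$ and $\vartheta$,*

$$\langle Q_\vartheta w-Q_\vartheta\xi,w-\xi\rangle\ge\gamma|Q_\vartheta w-Q_\vartheta\xi|\,|w-\xi|,\qquad \langle w^{\langle r-1\rangle},w\rangle\ge\gamma|w^{\langle r-1\rangle}|\,|w|.$$

*Proof* (i) The map $Q_0$ is strictly monotone. For $\vartheta>0$, $Q_\vartheta$ is the gradient of the strictly convex function $(2\vartheta)^{-1}(1-\vartheta+\vartheta\|w\|_r^r)^{2/r}$.

Let $D=\operatorname{diag}(|\xi_i|^{r-2})$ and $g=\xi^{\langle r-1\rangle}$. The Cauchy–Schwarz inequality gives $gg^T\le D$. Hence

$$Q_\vartheta'(\xi)=(r-1)D+(2-r)\vartheta gg^T\ge\min\{1,r-1\}D.$$

By continuity, the derivatives are uniformly bounded and uniformly positive definite on a ball around $\xi$. This proves (i), and also the first inequality of (ii) on that ball.

(ii) The second inequality holds with constant $1/m$, since its left side is at least $\|w\|_\infty^r$.

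The number $\|Q_\vartheta w\|_{r/(r-1)}$ lies between $\|w\|_r$ and $\|w\|_r^{r-1}$. So $Q_\vartheta w$ is jointly continuous, and tends to infinity with $w$, uniformly in $\vartheta$. It is a positive multiple of $w^{\langle r-1\rangle}$, and $Q_\vartheta\xi=g$. Therefore the first inequality holds with constant $1/(2m)$ for large $|w|$. On the remaining compact set of pairs $(\vartheta,w)$, it follows from strict monotonicity and continuity. $\square$

For $R\ge1$, let $X_R$ be the compact set of all $x^*\ne0$ whose nonzero coordinates have modulus in $[1/R,R]$.

**Lemma 2.2** *Let $x^*\in X_R$. Write $w=(a,b)$, where $a$ consists of the coordinates in the support of $x^*$ and $b$ of the others. As $w\to0$, uniformly on $X_R$,*

$$J^{-1}(Jx^*+w)-x^*=\big(Pa,\ \|x^*\|^{2-q}b^{\langle q-1\rangle}\big)+O\big(|w|(|a|+|b|^{q-1})\big).\tag{2.1}$$

*Here $P$ is symmetric and positive definite and, for a fixed support, depends continuously on $x^*$.*

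*Proof* Put $y^*=Jx^*$. Since $\|y^*+w\|_q^q=\|y^*+a\|_q^q+\|b\|_q^q$, we have

$$\|y^*+w\|_q^{2-q}=\|y^*+a\|_q^{2-q}+O(|b|^q)=\|x^*\|^{2-q}+O(|w|).$$

This gives the second block of (2.1). On the support of $x^*$, the map $a\mapsto J^{-1}(y^*+a)$ is smooth near $0$. Its derivative $P$ at $0$ is symmetric and positive definite, by homogeneity and Lemma 2.1 with $r=q$ and $\vartheta=1$. Hence the first block is $Pa+O(|a|^2+|b|^q)$. $\square$

**Definition 2.3** A *power map of degree* $\alpha>0$ on $\mathbb R^m$ is the gradient $H$ of a strictly convex $C^1$ function $\Psi$ that is positively homogeneous of degree $1+\alpha$. A family of power maps with the same $m$ and $\alpha$ is *compact* if it is compact for uniform convergence on bounded sets.

A power map is a bijection, and $|Hf|\asymp|f|^\alpha$. The map $J^{-1}$ and both blocks of the leading term of (2.1) are power maps. The next lemma is the standard Lyapunov argument (compare Alber 1996; Chidume et al. 2015), with errors allowed.

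**Lemma 2.4** *Let $\mathcal H$ be a finite union of compact families of power maps, and let $k,L,R_0,\eta>0$. There are $R'\ge1$, $\varepsilon,\tau\in(0,1)$ and $N\in\mathbb N$ with the following property. Suppose that $H\in\mathcal H$, $B\in\mathcal M(k,L)$, $|B0|\le R_0$, $BH\bar f=0$, $|f_0|\le R_0$, $j\le N$, and*

$$f_{i+1}=f_i-\tau(BHf_i+e_i),\qquad |e_i|\le\varepsilon\qquad(0\le i<j).$$

*Then $|f_j|\le R'$. If $j=N$, then also $|f_N-\bar f|+|BHf_N|\le\eta$.*

*Proof* Since $|H\bar f|\le R_0/k$, the pairs $(H,\bar f)$ lie in a compact set. All choices below are uniform on this set. The function

$$V(f)=\Psi(f)-\Psi(\bar f)-\langle H\bar f,f-\bar f\rangle$$

is positive for $f\ne\bar f$ and tends to infinity with $|f|$. Choose an upper bound $V_0\ge1$ for $V(f_0)$, and $R'$ such that $V(f)\le V_0$ implies $|f|\le R'$. By compactness, there are $\theta\in(0,\frac12)$ and $\rho>0$ such that

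$$V(f)\le2\theta\ \Longrightarrow\ |f-\bar f|+L|Hf-H\bar f|\le\eta,$$

$$\theta\le V(f)\le V_0\ \Longrightarrow\ |Hf-H\bar f|\ge\rho.$$

Suppose $V(f_i)\le V_0$. Strong monotonicity of $B$ and uniform continuity of $H$ on bounded sets give

$$V(f_{i+1})\le V(f_i)-\tau k|Hf_i-H\bar f|^2+C\tau\varepsilon+o(\tau).$$

Choose $\varepsilon$ and $\tau$ so that the last two terms sum to at most $\min\{\theta,\tau k\rho^2/2\}$. Then

$$V(f_{i+1})\le\max\{V(f_i)-\tau k\rho^2/2,\ 2\theta\}.$$

Both assertions follow by induction, with $N\ge2V_0/(\tau k\rho^2)$. $\square$

## Main results

### A lower bound for arbitrary steps

**Theorem 3.1** *Let $E=\ell_p^d$, $p\ne2$, and let $m(x^*)\ge2$. There exist a strongly monotone Lipschitz map $A:E\to E^*$ with $Ax^*=0$, an open set $\Omega\subset E$ whose complement has measure zero, and $M>0$, with the following property. For every $x_0\in\Omega$ and every real sequence $\{\lambda_n\}$, the sequence (1.2) satisfies*

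$$\|x_n-x^*\|\ge e^{-M\sqrt n}\tag{3.1}$$

*for infinitely many $n$. If $p<2$ and $x_n\to x^*$, then (3.1) holds for all large $n$.*

*Proof* **Step 1: the map.** After permuting coordinates and rescaling, we may write

$$x=(u,v,z)\in\mathbb R^2\times\mathbb R^2\times\mathbb R^{d-4},\qquad x^*=(u^*,0,z^*),$$

where $\|u^*\|_p=1$ and $u^*$ has no zero coordinate. Put $\rho=\|(v,z)\|_p$ and $\kappa=\|x^*\|^{2-p}$. Define $h=h(\rho)>0$ by

$$h^{p-1}(h^p+\rho^p)^{(2-p)/p}=\kappa.\tag{3.2}$$

The logarithm of the left side has derivative at least $\min\{1,p-1\}$ with respect to $\log h$. So $h$ is well defined, $h(\|z^*\|_p)=1$, and

$$|h'(\rho)|\le\frac{|2-p|}{\min\{1,p-1\}}\cdot\frac{h\rho^{p-1}}{h^p+\rho^p}\le\frac{|2-p|}{\min\{1,p-1\}}.$$

Thus $(v,z)\mapsto h(\rho)u^*$ has a finite Euclidean Lipschitz constant $L_0$.

Take $\gamma$ from Lemma 2.1 with $r=p$ and $\xi=u^*$. Put $\omega_0=\arccos\gamma$, fix $\omega\in(\omega_0,\pi/2)$, and let $U$ be the rotation of $\mathbb R^2$ through $\omega$. Define

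$$\tilde u=u-h(\rho)u^*,\qquad Ax=\big(U\tilde u,\ \Gamma Uv,\ \Gamma(z-z^*)\big),\qquad \Gamma=1+\frac{L_0^2}{\cos^2\omega}.\tag{3.3}$$

Then $A$ is Lipschitz and $Ax^*=0$. For two points $x,x'$, put $X=|u-u'|$ and $Y=|(v,z)-(v',z')|$. We have

$$\langle Ax-Ax',x-x'\rangle\ge X^2\cos\omega-L_0XY+\Gamma Y^2\cos\omega\ge\tfrac12(X^2+Y^2)\cos\omega.$$

Hence $A$ is strongly monotone.

**Step 2: two errors that no step can remove.** Let $a$ and $b$ be the first and second pairs of coordinates of $Jx-Jx^*$. By (3.2), with $\vartheta=h^p/(h^p+\rho^p)$,

$$a=\kappa\big(Q_\vartheta(u/h)-Q_\vartheta u^*\big),\qquad b=\|x\|^{2-p}v^{\langle p-1\rangle}.\tag{3.4}$$

Put

$$\Omega=\{x:a\ne0,\ b\ne0\}=\{x:\tilde u\ne0,\ v\ne0\}.$$

This set is open, and its complement is the union of two Lipschitz graphs of codimension two.

Let $x\in\Omega$. By Lemma 2.1(ii), the angle between $a$ and $\tilde u$ is at most $\omega_0$. Therefore the angle between $a$ and $U\tilde u$ lies in $[\omega-\omega_0,\omega+\omega_0]$, and its sine is at least $c_0=\sin(\omega-\omega_0)>0$. The same holds for $b$ and $Uv$. Along (1.2),

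$$a_{n+1}=a_n-\lambda_nU\tilde u_n,\qquad b_{n+1}=b_n-\lambda_n\Gamma Uv_n.$$

Consequently, for every real $\lambda_n$,

$$|a_{n+1}|\ge c_0\max\{|a_n|,|\lambda_n||\tilde u_n|\},\qquad |b_{n+1}|\ge c_0\max\{|b_n|,|\lambda_n||v_n|\}.\tag{3.5}$$

In particular, a sequence that starts in $\Omega$ stays there.

**Step 3: the cost of a long step.** If $x_n\not\to x^*$, there is nothing to prove. Assume $x_n\to x^*$. By (3.4) and Lemma 2.1(i), in a fixed neighbourhood of $x^*$,

$$|\tilde u|\asymp|a|,\qquad |v|\asymp|b|^{q-1},\qquad |a|+|b|^{q-1}\le C\|x-x^*\|,\qquad |a|,|b|\le1.\tag{3.6}$$

Let $x_n$ lie in this neighbourhood for $n\ge n_0$, and put $\mu_n=|\lambda_n||b_n|^{q-2}$. From (3.5) and the triangle inequality,

$$\frac{|a_{n+1}|}{|a_n|}\ge\max\{c,\,c|\lambda_n|,\,1-C|\lambda_n|\},\qquad\frac{|b_{n+1}|}{|b_n|}\ge\max\{c,\,c\mu_n,\,1-C\mu_n\}.\tag{3.7}$$

Use the third entry of each maximum when it is at least $1/2$, and the first two entries otherwise. We obtain $C_0$, depending only on $A$ and $E$, such that

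$$\begin{aligned}\log|a_{n+1}|-\log|a_n|&\ge\log(1+|\lambda_n|)-C_0\min\{1,|\lambda_n|\},\\ \log|b_{n+1}|-\log|b_n|&\ge\log(1+\mu_n)-C_0\min\{1,\mu_n\}.\end{aligned}\tag{3.8}$$

In the rest of the proof, sums run over $n_0\le n<N$. Terms $O(1)$ may depend on the sequence, but not on $N$. Since $|a_N|,|b_N|\le1$, summing (3.8) gives

$$\sum\log\big(1+\max\{|\lambda_n|,\mu_n\}\big)\le2C_0N+O(1).$$

Put $\ell_n=\log(1/|b_n|)\ge0$ and $r_n=\min\{1,|\lambda_n|,\mu_n\}$. The larger of $|\lambda_n|$ and $\mu_n$ is $e^{|q-2|\ell_n}$ times the smaller. By concavity and monotonicity in $r$, we have $\log(1+re^t)\ge t\min\{1,r\}$ for $r,t\ge0$. Hence

$$\sum\ell_nr_n\le\frac{2C_0}{|q-2|}N+O(1).\tag{3.9}$$

**Step 4: the case $p<2$.** Here $r_n=\min\{1,\mu_n\}$, so (3.8) gives $0\le\ell_{n+1}\le\ell_n+C_0r_n$. Squaring, summing and using (3.9), we find

$$\ell_N^2\le\Big(\frac{4C_0^2}{q-2}+C_0^2\Big)N+O(1).$$

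By (3.6), $\|x_N-x^*\|\ge ce^{-(q-1)\ell_N}$. Thus (3.1) holds for all large $n$, with $M$ independent of $x_0$ and of the steps.

**Step 5: the case $p>2$.** Here $r_n=\min\{1,|\lambda_n|\}$. Fix $M>2C_0/\sqrt{2-q}$, and suppose that (3.1) fails for all large $n$.

Since $|b_n|\le C\|x_n-x^*\|^{p-1}$ and $p-1>1$, we have $\ell_n\ge M\sqrt n$ for large $n$. By (3.9),

$$\sum\sqrt n\,r_n\le DN+O(1),\qquad D=\frac{2C_0}{(2-q)M}.$$

Partial summation gives $\sum r_n\le2D\sqrt N+O(1)$. By (3.6) and the first line of (3.8),

$$M\sqrt N\le\log(1/|a_N|)+O(1)\le C_0\sum r_n+O(1)\le2C_0D\sqrt N+O(1).$$

Therefore $M^2\le4C_0^2/(2-q)$, a contradiction. $\square$

**Corollary 3.2** *Let $A$ be the map (3.3), and let $x_0\in\Omega$.*

*(i) If $p>2$ and $\inf_n|\lambda_n|>0$, then $\{x_n\}$ does not converge.*

*(ii) If $\{\lambda_n\}$ is positive and nonincreasing, then $\limsup_n n^{1/|p-2|}\|x_n-x^*\|>0$.*

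*Proof* (i) If $\{x_n\}$ converges, then $\lambda_nAx_n=Jx_n-Jx_{n+1}\to0$, so the limit is $x^*$. Hence $b_n\to0$ and $\mu_n\to\infty$. But then (3.7) gives $|b_{n+1}|\ge|b_n|>0$ for all large $n$, which is impossible.

(ii) We may assume $x_n\to x^*$. If $p<2$, then (3.7) gives $|b_{n+1}|\ge|b_n|(1-C\lambda_0|b_n|^{q-2})$ for large $n$. Hence $|b_{n+1}|^{2-q}\le|b_n|^{2-q}+O(1)$, and so

$$\|x_n-x^*\|\ge c|b_n|^{q-1}\ge cn^{-1/(2-p)}.$$

If $p>2$, then (3.7) and $\lambda_{n+1}\le\lambda_n$ give $\mu_{n+1}\le C\mu_n^{q-1}$ for large $n$. As $q-1<1$, the sequence $\{\mu_n\}$ is bounded. Thus $\lambda_n=O(\|x_n-x^*\|^{p-2})$. If the upper limit in (ii) were zero, we would have $\lambda_n=o(1/n)$. Then (3.8) would give $\log(1/|a_n|)=o(\log n)$, contradicting $|a_n|=o(n^{-1/(p-2)})$. $\square$

*Remark 1* Part (i) answers the open question of Chidume et al. (2015). For $p>2$, the space $\ell_p^4$ is 2-uniformly smooth and $p$-uniformly convex. So the convergence stated by Djitte et al. (2020) fails for this map and every positive constant step. The same is true of $A\oplus I$ on the infinite-dimensional space $\ell_p^4\oplus_2\ell_2$.

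If the initial point may depend on the step, the plane already contains a counterexample. Let $p>2$, $Ax=x-(1,0)$ and $0<\lambda<2$. Choose $t>0$ with $(t/\|(1,t)\|)^{p-2}=\lambda/2$. Then the iteration interchanges $(1,t)$ and $(1,-t)$.

### Convergence at the rate $e^{-c\sqrt n}$

We now match the lower bound with steps that are fixed in advance. By Corollary 3.2(ii), they cannot be nonincreasing. The case $x^*=0$ is covered by Theorem 5.1.

**Theorem 4.1** *Let $E=\ell_p^d$, $p\ne2$, and let $0<k\le L$ and $R\ge1$. There exist positive steps $\{\lambda_n\}$ and constants $c,C>0$, depending only on $p,d,k,L,R$, such that (1.2) satisfies*

$$\|x_n-x^*\|\le Ce^{-c\sqrt n},\qquad n\ge0,$$

*whenever $A\in\mathcal M(k,L)$ has its zero $x^*$ in $X_R$ and $|x_0|\le R$. If $p>2$, all the steps lie in $(0,1)$.*

*Proof* All constants and $o$-terms below are uniform over the admissible $A$ and $x^*$.

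Put $w=Jx-Jx^*$. In the notation of Lemma 2.2, define the *fast* block $f$ and the *slow* block $s$ by $(f,s)=(a,b)$ if $p<2$, and by $(f,s)=(b,a)$ if $p>2$. Statements about an empty block are to be ignored. Let $H_F,H_S$ be the corresponding power maps in (2.1). They lie in finitely many compact families, and have degrees

$$\alpha=\min\{1,q-1\},\qquad\beta=\max\{1,q-1\}.$$

Put $\nu=\beta/\alpha>1$, and write $B=(B_F,B_S)=A(x^*+\cdot)$. A step of size $\lambda$ replaces $w$ by $w-\lambda g$, where $g=(g_F,g_S)=Ax$. For small $w$, Lemma 2.2 gives

$$g=B(H_Ff,H_Ss)+O\big(|w|(|f|^\alpha+|s|^\beta)\big),\qquad |g|\le C(|f|^\alpha+|s|^\beta).\tag{4.1}$$

Let $\zeta(v)$ be the zero of $B_F(\cdot,v)$, and put $\bar Bv=B_S(\zeta(v),v)$. Strong monotonicity gives $|u-\zeta(v)|\le|B_F(u,v)|/k$. Hence $\zeta$ is $(L/k)$-Lipschitz, and

$$|B_S(u,v)-\bar Bv|\le(L/k)|B_F(u,v)|.\tag{4.2}$$

Applying (1.1) to $B$ at $(\zeta(v),v)$ and $(\zeta(v'),v')$ shows that $\bar B\in\mathcal M(k,\bar L)$, where $\bar L=L(1+L/k)$. Also $\bar B0=0$.

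**Step 1: halving the fast block.** *There are $K,C_1\ge1$, $\tau_1\in(0,1)$ and $N_1$ such that the following holds for small $t>0$. If $|f|\le t$ and $K|s|^\nu\le t$, then $N_1$ steps of size $\tau_1t^{1-\alpha}$ lead to $|f|\le t/2$. During these steps, $|f|\le C_1t$ and $s$ moves by at most $C_1t$.*

Take $R_1,\varepsilon_1,\tau_1,N_1$ from Lemma 2.4, for the maps $H_F$, with $R_0=1$ and $\eta=1/2$. Put $\hat f=f/t$ and $\hat Bu=t^{-\alpha}B_F(t^\alpha u,0)$. Then $\hat B\in\mathcal M(k,L)$ and $\hat B0=0$. By (4.1), each step has the form

$$\hat f\mapsto\hat f-\tau_1(\hat BH_F\hat f+e),\qquad |e|\le C\big(t^{-\alpha}|s|^\beta+|w||\hat f|^\alpha\big).$$

Suppose that, so far, $|\hat f|\le R_1$ and $|s|\le2(t/K)^{1/\nu}$. Then $|e|\le CK^{-\alpha}+o(1)$ as $t\to0$. We fix $K$ so large that $|e|\le\varepsilon_1$ for small $t$. Lemma 2.4 now preserves the bound on $\hat f$.

Also $|g|\le Ct^\alpha$, so $s$ moves by at most $CN_1t$ in all. Since $t=o(t^{1/\nu})$, the bound on $s$ is preserved too. Induction and Lemma 2.4 prove the claim.

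**Step 2: a sweep.** Let $\sigma$ be small, and suppose that

$$|f|\le t,\qquad |s|+2C_1t\le\sigma.\tag{4.3}$$

Apply Step 1 with $t,t/2,t/4,\dots$, for as long as this number is at least $K\sigma^\nu$. We call the result the *$(t,\sigma)$-sweep*. It moves $s$ by at most $2C_1t$. Hence $|s|\le\sigma$ throughout, which justifies each application of Step 1.

The sweep has $O(\log(1/\sigma))$ steps, whose sizes depend only on $t$ and $\sigma$. It keeps $|w|\le2\sigma$ and ends with $|f|\le K\sigma^\nu$.

**Step 3: preparing a long step.** *For each $\eta>0$, there are $\tau_2\in(0,1)$ and $N_2$ such that the following holds for small $\sigma$. If $|f|\le K(2\sigma)^\nu$ and $|s|\le\sigma$, then $N_2$ steps of size $\tau_2\sigma^{\nu(1-\alpha)}$ keep $w$ within $O(\sigma^\nu)$ of its initial value, and end with*

$$|g_F|+|g_S-\bar BH_Ss|\le\eta\sigma^\beta.\tag{4.4}$$

Let $s_0$ be the initial value of $s$. Put $t=\sigma^\nu$, so that $t^\alpha=\sigma^\beta$, and put

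$$\hat f=f/t,\qquad\hat Bu=t^{-\alpha}B_F(t^\alpha u,H_Ss_0).$$

Both $\hat B0$ and the initial $\hat f$ are bounded independently of $\sigma$. Take $R_2,\varepsilon_2,\tau_2,N_2$ from Lemma 2.4, with accuracy $\eta'=\eta/(2+2L/k)$.

As long as $|\hat f|\le R_2$ and $|s|\le2\sigma$, each step moves $w$ by $O(t)=o(\sigma)$. Therefore

$$t^{-\alpha}|H_Ss-H_Ss_0|=|H_S(s/\sigma)-H_S(s_0/\sigma)|=o(1).$$

By (4.1), the errors in the recursion for $\hat f$ are $o(1)$. As in Step 1, both bounds persist for $N_2$ steps. Lemma 2.4 then gives $|B_F(H_Ff,H_Ss)|\le(\eta'+o(1))\sigma^\beta$. Now (4.1) and (4.2) imply (4.4).

**Step 4: halving the slow block.** Take $R_3,\varepsilon_3,\tau_3,N_3$ from Lemma 2.4, for the maps $H_S$ and the class $\mathcal M(k,\bar L)$, with $R_0=1$ and accuracy $1/2$. Fix a constant $\Lambda\ge R_3+1+\bar L\sup_{|s|\le R_3}|H_Ss|$. For small $\delta>0$, put

$$\eta=\frac{\varepsilon_3}{2(1+2C_1)},\qquad\sigma=\Lambda\delta,\qquad t=2\tau_3\eta\delta.$$

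A *round* starts from a point with $|s|\le R_3\delta$ and $|f|\le K(2\sigma)^\nu$. It consists of:

1. Step 3, with accuracy $\eta\Lambda^{-\beta}$;
2. one long step, of size $\tau_3\delta^{1-\beta}$;
3. the $(t,\sigma)$-sweep.

Let $s_0$ be the value of $s$ at the start of the round, and put

$$s^\circ=s_0-\tau_3\delta^{1-\beta}\bar BH_Ss_0.$$

Then $|s^\circ|\le(\Lambda-1)\delta$. By Step 3, just after the long step,

$$\max\{|f|,\ |s-s^\circ|\}\le\tau_3\eta\delta+o(\delta)\le t.$$

Since $(1+2C_1)t=\tau_3\varepsilon_3\delta\le\delta$, condition (4.3) holds. So the round ends with

$$|f|\le K\sigma^\nu,\qquad|s-s^\circ|\le\tau_3\varepsilon_3\delta.$$

Thus one round acts on $s/\delta$ as one step of the recursion in Lemma 2.4, for the map $v\mapsto\delta^{-\beta}\bar B(\delta^\beta v)$. Suppose that initially

$$|s|\le\delta,\qquad|f|\le K(2\Lambda\delta)^\nu.\tag{4.5}$$

By Lemma 2.4, the bound $|s|\le R_3\delta$ holds at the start of each of $N_3$ successive rounds. After these rounds, (4.5) holds with $\delta/2$ in place of $\delta$. They use $O(\log(1/\delta))$ steps, and keep $|w|=O(\delta)$.

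**Step 5: conclusion.** Fix $\delta_0$ so small that all the preceding estimates apply for $\delta\le\delta_0$. Apply Lemma 2.4 with $H=J^{-1}$, $B=A$ and no errors. A fixed number of equal steps leads to $|w|\le t_0:=\delta_0/(1+2C_1)$, with bounded iterates. The $(t_0,\delta_0)$-sweep then gives (4.5) for $\delta_0$.

Now apply Step 4 with $\delta=2^{-j}\delta_0$, for $j=0,1,2,\dots$. If $x_n$ is produced at stage $j$, then $n\le C(j+1)^2$. By (2.1),

$$\|x_n-x^*\|\le C2^{-\alpha j}\le Ce^{-c\sqrt n}.$$

All the steps were prescribed in terms of $p,d,k,L,R$. If $p>2$, then $\alpha<1=\beta$, so they all lie in $(0,1)$. $\square$

### Geometric convergence when $m(x^*)\le1$

The next theorem shows that the hypothesis on $x^*$ in Theorem 3.1 cannot be weakened. It is an existence statement: the steps may depend on $A$, $x^*$ and $x_0$.

**Theorem 5.1** *Let $E=\ell_p^d$, $p\ne2$, and let $A:E\to E^*$ be strongly monotone and Lipschitz, with zero $x^*$. If $m(x^*)\le1$, then for every $x_0$ there exist positive steps and $c,C>0$ such that (1.2) satisfies $\|x_n-x^*\|\le Ce^{-cn}$ for all $n$.*

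*Proof* We keep the preceding notation. By Lemma 2.4, we may start with $w$ as small as we wish.

**Case 1: $m(x^*)=0$.** Here $x-x^*=Hw+O(|w|^2)$, where $H=J^{-1}$ if $x^*=0$, and $H=P$ otherwise. Suppose $|w|\le t$, and apply Lemma 2.4 to $w/t$ and the map $u\mapsto t^{-1}A(x^*+tu)$. The errors are $O(t)$, so a fixed number of equal steps gives $|w|\le t/2$. Repetition gives the result.

**Case 2: the fast block has dimension one.** Suppose that (4.3) holds and $|f|>K\sigma^\nu$. Then $|s|^\beta\le K^{-\alpha}|f|^\alpha$. If $K$ was chosen large enough and $\sigma$ is small, (4.1) gives

$$g_F\operatorname{sgn}f\ge c|f|^\alpha,\qquad|g_S|\le C|f|^\alpha.$$

The positive step $f/g_F$ makes $f$ zero and moves $s$ by at most $(C/c)t$. We may enlarge $C_1$ at the outset so that $C_1\ge C/c$. Each sweep can then be replaced by at most one step. Every stage in the proof of Theorem 4.1 now has bounded length, so the convergence is geometric.

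**Case 3: the slow block has dimension one.** We claim that, from $|w|\le\delta$ with $\delta$ small, one can reach $|w|=O(\delta^\nu)$ in $O(\log(1/\delta))$ steps, keeping $|w|=O(\delta)$.

Apply Step 1 repeatedly, with $t=|f|$, for as long as $K|s|^\nu\le|f|$ and $|f|>\delta^{\nu^2}$. This takes $O(\log(1/\delta))$ steps and keeps $|w|=O(\delta)$. At the end, either $|w|=O(\delta^\nu)$, as required, or

$$\sigma:=|s|\in[\delta^\nu,C\delta],\qquad|f|<K\sigma^\nu.$$

In the second situation, assume $s>0$; the other sign is treated in the same way. Apply Step 3 with a small accuracy $\eta$. Then $s=(1+o(1))\sigma$ and $\bar BH_Ss\ge kH_Ss\ge2c_1\sigma^\beta$, where $c_1>0$ does not depend on $\eta$. Choose $\eta=c_1/(16C_1)$. By (4.4),

$$g_S\ge c_1\sigma^\beta,\qquad|g_F|\le\eta\sigma^\beta.$$

Take one step of size $\lambda\in[0,2s/g_S]$. For small $\sigma$, it leads to $|s|\le3\sigma/2$ and $|f|\le t:=4\eta\sigma/c_1$. Since $2C_1t=\sigma/2$, we may follow it by the $(t,2\sigma)$-sweep, which moves $s$ by at most $\sigma/2$.

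The steps of this sweep do not depend on $\lambda$. So the final value of $s$ is a continuous function of $\lambda$. It is positive at the left endpoint of the interval and negative at the right endpoint. Some positive $\lambda$ therefore gives the final value $s=0$. Then $|w|\le K(2\sigma)^\nu=O(\delta^\nu)$, which proves the claim.

Apply the claim successively with $\delta_{j+1}=\delta_j^{(1+\nu)/2}$, starting from a small $\delta_0$. The numbers $\log(1/\delta_j)$ grow geometrically. Hence stage $j$ ends after $O(\log(1/\delta_j))$ steps in all. During that stage, $\|x_n-x^*\|\le C\delta_j^\alpha\le Ce^{-cn}$. $\square$

**Corollary 5.2** *Let $E=\ell_p^d$, $p\ne2$. The steps in (1.2) can be chosen to give geometric convergence for each strongly monotone Lipschitz map and each initial point if and only if $d\le3$. If $d\ge4$, the largest $\theta$ for which an error $O(e^{-cn^\theta})$, with some $c>0$, can always be attained is $\theta=1/2$.*

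*Proof* A point with $m(x^*)\ge2$ exists exactly when $d\ge4$, and every $x^*\neq0$ lies in some $X_R$. Apply Theorems 3.1, 4.1 and 5.1. $\square$

## Open Question

The map (3.3) is nonlinear and is not a gradient. Can the map in Theorem 3.1 be taken affine, or be taken to be the gradient of a convex function? Our argument does not decide either case.
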